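\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\firm}{firm}
\DeclareMathOperator{\diag}{diag}

\title{Optimal learning of a differential network from non-paranormal
sources with different baseline networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a sparse differential network $\Delta^*$ from
multi-source non-paranormal data. Nikahd and Motahari proved consistency when
all sources of a class have the same correlation matrix. We allow each of $N$
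studies to have its own pair of dense, well-conditioned correlation matrices,
so that only $\Delta^*$ is shared. For $d$ variables, $s$ changed entries and
total sample size of order $n$, the problem is governed by
$\lambda=\sqrt{\log d/n}+\norm{\Delta^*}_F\sqrt{N\log d}/n$.
Once the average study size reaches $\log N$, a polynomial-time rank-based
estimator has Frobenius error $O(\sqrt s\lambda)$ without any irrepresentability
condition. If $n\gtrsim(s+N)\log^2(dn)$, a second stage recovers all signs
whenever the nonzero entries exceed a multiple of $\lambda$. Matching lower
bounds show that the second term of $\lambda$ is the exact price of
heterogeneity. Finally, we prove that no estimator is uniformly consistent when
the study size is bounded, however many studies there are. For Gaussian data,
in contrast, one observation per class and study is enough.
\end{abstract}

\section{Introduction}
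When a system is observed in two states, such as drug-sensitive and
drug-resistant tumors, the interactions that change are often of more interest
than the full network of either state. In Gaussian and non-paranormal graphical
models, these changes are recorded by the difference $\Delta^*$ of two precision
matrices, called the differential network. See \cite{shojaie} for a survey.

The two precision matrices can be estimated separately or jointly, but both
routes need each of them to be sparse. Direct methods need sparsity only of
$\Delta^*$. They include constrained $\ell_1$ minimization \cite{zcl} and the
lasso penalized D-trace loss \cite{yuan}. Xu and Gu \cite{xugu} combined this
loss with rank correlations and a nonconvex penalty. For Gaussian data, Cai and
Zhang \cite{caizhang} obtained the Frobenius rate $\sqrt{s\log d/n}$ when the
spectra and $\norm{\Delta^*}_F$ are bounded and $n\gtrsim s\log d$. They also
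extended their method to a copula model. A minimax analysis for two Gaussian
samples appears in \cite{transglasso}.

The closest work is that of Nikahd and Motahari \cite{nm}, where each class
consists of several datasets with different unknown marginal transformations.
Under irrepresentability with margin $\alpha$, their Theorems 2.3 and 2.4 give
support containment, an entrywise error of order $M_G\sqrt{\log d/n}$, and sign
recovery. Their factor $M_G$ is at least of order
$s^3\kappa_\Gamma^4+s^2\kappa_\Gamma^3/\alpha$, where $\kappa_\Gamma$ is a norm
of the inverse Hessian on the support.

In all these results a class has a single correlation matrix. Laboratories,
however, differ in their patient populations as well as in their instruments.
A different population can alter the whole baseline network, and no marginal
transformation undoes this. In this paper every study has its own baseline
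network. This is an incidental parameter problem in the sense of Neyman and
Scott \cite{ns}, with order $d^2$ nuisance parameters per study. Throughout we
assume bounded spectra, as in \cite{caizhang}. This assumption is not made
in \cite{nm}.

Concerning accuracy, we prove the conclusions of \cite{nm} in this larger model.
In their own model, $M_G$ is replaced by $O(\kappa_\Gamma/\alpha)$, with no
explicit dependence on $s$. The Frobenius bound and sign recovery hold without
irrepresentability and without the factor $\kappa_\Gamma/\alpha$.

Concerning optimality, we determine how the minimax rate depends on the number
of studies. Different baselines cost nothing while the average study size is at
least of order $\norm{\Delta^*}_F^2$. Below that size, there is a loss that no
method avoids.

Concerning small studies, we show that uniform consistency is possible exactly
when the study size tends to infinity. No such restriction exists for Gaussian
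data. The usual principle that a non-paranormal model can replace a Gaussian one
at no cost in rate \cite{liu,xue} therefore fails here.

Section \ref{sec:methods} gives the model, the algorithm and the upper bounds.
Section \ref{sec:results} gives the lower bounds, and Section
\ref{sec:conclusions} concludes. The proofs are in the appendices, and borrowed
techniques are credited where they are used.

\subsection{Notations}
For a matrix, $\norm A$, $\norm A_F$, $\norm A_1$ and $\norm A_\infty$ are the
spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms, and
$\langle A,B\rangle=\mathrm{tr}(AB^\top)$. Entrywise products and powers are
written $A\circ B$ and $A^{\circ j}$. Scalar functions act entrywise. Linear
operators on $\R^{d\times d}$ are identified with $d^2\times d^2$ matrices. The
positive constants $c,C,C_0,C_1,\dots$ depend only on the number $K$ in
\eqref{eq:model}, and $c,C$ may change from line to line.

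\section{Material and methods}\label{sec:methods}

\subsection{Non-paranormal graphical models}
We write $\mathbf x\sim\mathrm{NPN}(0,\Sigma,\mathbf f)$ if
$(f_1(x_1),\dots,f_d(x_d))\sim \mathcal N(0,\Sigma)$, where the $f_i$ are
strictly increasing and $\Sigma$ is a correlation matrix. For two independent
observations, the \emph{sign vector}
$\xi=\sign(\mathbf x^{(1)}-\mathbf x^{(2)})$ has the law of $\sign(Z)$ with
$Z\sim\mathcal N(0,\Sigma)$. Its covariance $R=\E\xi\xi^\top$ is Kendall's tau
matrix, and
\begin{equation}\label{eq:sine}
\Sigma=\sin\Big(\frac\pi2R\Big)=\sum_{j\ge1}c_jR^{\circ j},
\qquad |c_j|\le\frac{(\pi/2)^j}{j!}.
\end{equation}

\subsection{Problem setting}
There are $N$ studies, and all observations are independent. In study $r$, each
class has any number of non-paranormal datasets, each with its own unknown
transformations. The correlation matrix is $\Sigma_r$ in the first class and
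$\Sigma'_r$ in the second. For a known $K\ge2$, we assume
\begin{equation}\label{eq:model}
K^{-1}I\preceq\Sigma_r,\Sigma'_r\preceq KI,\qquad
\Sigma_r^{-1}-(\Sigma'_r)^{-1}=\Delta^*,\qquad r=1,\dots,N.
\end{equation}
The matrices of different studies are otherwise unrelated. The multi-source
model of \cite{nm} is the case $N=1$.

Pairing observations within datasets produces independent sign vectors. Let
$n_r\ge1$ be the smaller of their numbers in the two classes of study $r$, and
let $n=\sum_rn_r$. If the two classes have $m_r$ and $m'_r$ observations and
each dataset has at least two, then $n_r\ge\min(m_r,m'_r)/3$.

Let $S$ be the support of $\Delta^*$, $s=|S|\ge1$ and $F=\norm{\Delta^*}_F$. By
\eqref{eq:model}, $\norm{\Delta^*}\le K$ and $F\le K\sqrt s$. For a confidence
parameter $\eta>2$, put
\begin{equation}\label{eq:lambda}
q=\eta\log d,\qquad \lambda=\sqrt{\frac qn}+F\,\frac{\sqrt{Nq}}{n}.
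\end{equation}
The Hessian of the D-trace loss of study $r$ is the operator
$\Gamma_rD=\frac12(\Sigma_rD\Sigma'_r+\Sigma'_rD\Sigma_r)$. It satisfies
$\Gamma_r\Delta^*=\Sigma'_r-\Sigma_r$. Every average $\Gamma$ of these operators
is self-adjoint with spectrum in $[K^{-2},K^2]$, so
\begin{equation}\label{eq:contract}
\norm{D-\gamma\Gamma D}_F\le(1-2\beta)\norm D_F,
\qquad\text{where }\gamma=K^{-2},\quad\beta=K^{-4}/2.
\end{equation}

\subsection{Algorithm}
A \emph{block} of size $b$ consists of $b$ sign vectors of each class, all from
one study. A \emph{batch} consists of $M$ disjoint blocks of a common size $b$,
and its size is $h=Mb$. Section \ref{sec:cov} constructs correlation estimates
$\hat\Sigma_i,\hat\Sigma'_i$ from the $i$th block. We pool the D-trace gradients
of the blocks by setting
\[
\hat\Gamma D=\frac1{2M}\sum_{i=1}^M
(\hat\Sigma_iD\hat\Sigma'_i+\hat\Sigma'_iD\hat\Sigma_i),\qquad
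\hat v=\frac1M\sum_{i=1}^M(\hat\Sigma'_i-\hat\Sigma_i).
\]

If $n<C_0\max(q,N)$, we return the zero matrix. Otherwise let
$T=\lceil4K^4\log(2+n/q)\rceil$, and let $k$ be the largest power of two with
$k\le n/(4N)$. Study $r$ gives $\lfloor n_r/(2k)\rfloor$ blocks of size $k$ to
each of two stages. Each stage thus receives $M_0$ blocks, with $M_0k\ge n/4$.

For Stage 1, let $h_u$ be the largest power of two not exceeding $M_0k/(2u^2)$.
Place the blocks in a row and cut off consecutive batches of sizes
$h_1,\dots,h_T$. Each batch is a union of blocks or lies inside one block, so
its block size is $b_u=\min(k,h_u)$.

For Stage 2, every block gives $k/2$ sign vectors per class to batch $0$, and
$\lfloor k/(2T)\rfloor$ to each of the batches $1,\dots,T$. These batches all
have the same population Hessian
\[
\Gamma^*=M_0^{-1}\sum_r\lfloor n_r/(2k)\rfloor\,\Gamma_r .
\]

We use soft thresholding and the firm thresholding of \cite{gao}:
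\[
\soft_\tau(x)=\sign(x)(|x|-\tau)_+,\qquad
\firm_\tau(x)=\sign(x)\min\{|x|,(1+\beta)(|x|-\tau)_+\}.
\]
The recursive gradient update in Stage 2 comes from \cite{sarah}. The use of
nonconvex shrinkage to avoid irrepresentability follows \cite{mcp,loh}.
Algorithm \ref{alg} runs in polynomial time and needs neither $s$ nor $F$.

\begin{algorithm}[t]
\caption{Pooled D-trace thresholding}\label{alg}
\textbf{Stage 1.} Start from $\Delta=0$. For $u=T,T-1,\dots,1$, use batch $u$ of
this stage to update
\[
\tau_u=C_1\Big(1+\frac{\norm\Delta_F}{\sqrt{b_u}}\Big)\sqrt{\frac{qu}{h_u}},
\qquad
\Delta\leftarrow\Pi\big(\soft_{\tau_u}(\Delta+\gamma(\hat v-\hat\Gamma\Delta))\big),
\]
where $\Pi$ clips the eigenvalues to $[-K,K]$. Call the result $\bar\Delta$.

\smallskip
\textbf{Stage 2.} Let $\hat\lambda$ be \eqref{eq:lambda} with
$\norm{\bar\Delta}_F$ in place of $F$. Given $\alpha\in(0,1]$, put
$\tau=C_2\hat\lambda/\alpha$, and let $\mathcal T$ be $\soft_{\gamma\tau}$ or
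$\firm_{\gamma\tau}$. Set $\Delta_0=\bar\Delta$ and
$g_0=\hat v_0-\hat\Gamma_0\bar\Delta$, where subscripts on $\hat v,\hat\Gamma$
indicate the batch. For $t=1,\dots,T$, compute
\[
\Delta_t=\mathcal T(\Delta_{t-1}+\gamma g_{t-1}),\qquad
g_t=g_{t-1}-\hat\Gamma_t(\Delta_t-\Delta_{t-1}).
\]
Return $\hat\Delta=\Delta_T$.
\end{algorithm}

\subsection{Covariance matrix estimation}\label{sec:cov}
The sine of an empirical Kendall's tau is biased, and averaging over studies
does not remove the bias. We estimate the terms of \eqref{eq:sine} separately.
The entrywise product $\zeta=\xi_1\circ\dots\circ\xi_j$ of $j$ independent sign
vectors has covariance $R^{\circ j}$. In a block of size $b$, split the sign
vectors of the first class into $\lfloor b/j\rfloor$ disjoint groups of $j$, and
let $\hat R_j$ be the average of $\zeta\zeta^\top$ over these groups. Define
\[
\hat\Sigma=\sum_{j=1}^bc_j\hat R_j,
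\]
and define $\hat\Sigma'$ in the same way. Estimating powers by products of
independent copies is classical \cite{halmos}. Here it also makes $\hat\Sigma$ a
summable combination of sample covariance matrices of sub-Gaussian vectors.

\begin{lemma}\label{lem}
Consider a batch of $M$ blocks of size $b$. Let $h=Mb$, let $\Gamma$ be the
average of the Hessians of its blocks, and let $D$ be a fixed symmetric matrix.
\begin{enumerate}
\item[(a)] $\norm{\E\hat\Gamma D-\Gamma D}_F\le Ce^{-16b}\norm D_F$ and
$\norm{\E\hat v-\Gamma\Delta^*}_F\le Ce^{-16b}F$.
\item[(b)] Let $1\le t\le h$ and $\norm A_F\le1$. Suppose that $A$ has one
nonzero entry, or that $b\ge t+\log M$. With probability at least $1-Ce^{-t}$,
\[
|\langle A,\hat\Gamma D-\E\hat\Gamma D\rangle|
\le C\Big(\norm D+\frac{\norm D_F}{\sqrt b}\Big)\sqrt{\frac th},\qquad
|\langle A,\hat v-\E\hat v\rangle|\le C\sqrt{\frac th}.
\]
\end{enumerate}
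\end{lemma}
The proof is in Appendix \ref{app:lem}. The next two theorems hold for suitable
constants $C_0,\dots,C_4$.

\begin{theorem}\label{thm:frob}
Under \eqref{eq:model}, with probability at least $1-Cd^{2-\eta}$,
\[
\norm{\bar\Delta-\Delta^*}_F\le C\min\big\{F,\ \sqrt s\,\lambda+Fe^{-2n/N}\big\}.
\]
If $n/N\ge\log N$, the term $Fe^{-2n/N}$ can be omitted.
\end{theorem}
The proof is in Appendix \ref{app:frob}. As in \cite{nm}, let $\kappa_\Gamma$ be
the largest absolute row sum of $(\Gamma^*_{S,S})^{-1}$.

\begin{theorem}\label{thm:sign}
Assume \eqref{eq:model} and
\begin{equation}\label{eq:size}
n\ge C_3\,(s\alpha^{-2}+N)(q+\log n)\log(2+n/q).
\end{equation}
Each of the following holds with probability at least $1-Cd^{2-\eta}$.
\begin{enumerate}
\item[(i)] Use soft thresholding, and suppose that
$\max_{e\notin S}\norm{\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}}_1\le1-\alpha$. Then
$\hat\Delta$ vanishes outside $S$, and
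\[
\norm{\hat\Delta-\Delta^*}_\infty\le C\kappa_\Gamma\lambda/\alpha,\qquad
\norm{\hat\Delta-\Delta^*}_F\le C\sqrt s\,\lambda/\alpha.
\]
\item[(ii)] Use firm thresholding with $\alpha=1$, and suppose that
$\min_{e\in S}|\Delta^*_e|\ge C_4\lambda$. Then, with no irrepresentability
condition, $\sign(\hat\Delta)=\sign(\Delta^*)$ and
$\norm{\hat\Delta-\Delta^*}_\infty\le C\lambda$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:sign}.

\begin{remark}
For $N=1$, $\Gamma^*$ is the Hessian of \cite{nm}, and \eqref{eq:size} gives
$\lambda\le C\sqrt{q/n}$ for every $\Delta^*$. Part (i) then yields the
conclusions of their Theorem 2.3 with $C\kappa_\Gamma/\alpha$ in place of $M_G$.
The required sample size is nearly linear in $s$, whereas theirs is at least of
order $s^2\kappa_\Gamma^2\log d$. Part (ii) removes both irrepresentability and
$M_G$ from their Theorem 2.4.
\end{remark}

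\section{Results}\label{sec:results}
We now show that both terms of $\lambda$ are necessary, and that the study size
must grow. In this section each study has one dataset of $m_0$ observations per
class.

\subsection{The price of heterogeneity}
\begin{theorem}\label{thm:lower}
Let $m_0$ be even, $n=Nm_0/2$, $6\le s\le d/6$ and $0<F\le K\sqrt s$. Put
\[
\lambda_0=\min\bigg\{\frac F{\sqrt s},\
\sqrt{\frac{\log(d/s)}n}+F\frac{\sqrt{N\log(d/s)}}n\bigg\}.
\]
For every estimator $\hat\Delta$ there is a Gaussian model satisfying
\eqref{eq:model} with the following properties. The matrix $\Delta^*$ has
Frobenius norm at most $F$ and at most $s$ nonzero entries, all of magnitude at
least $c\lambda_0$. With probability at least $1/3$, the support of $\hat\Delta$
is wrong and
\[
\norm{\hat\Delta-\Delta^*}_\infty\ge c\lambda_0,\qquad
\norm{\hat\Delta-\Delta^*}_F\ge c\sqrt s\,\lambda_0.
\]
\end{theorem}
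The proof is in Appendix \ref{app:lower}.

\begin{remark}
Fix $\eta$, and suppose that $\log(d/s)\asymp\log d$ and $n/N\ge\log N$.
Theorems \ref{thm:frob} and \ref{thm:lower} show that the minimax Frobenius rate
is
\[
\min\bigg\{F,\ \sqrt{\frac{s\log d}n\Big(1+\frac{F^2}{n/N}\Big)}\bigg\}.
\]
The signal condition in Theorem \ref{thm:sign}(ii) is also optimal up to a
constant, since $F/\sqrt s$ is the largest possible minimum signal of a matrix
with $s$ nonzero entries and norm $F$.
\end{remark}

\subsection{Studies of bounded size}
For centered Gaussian observations $\mathbf x,\mathbf y$ from the two classes of
a study, $\mathbf x\mathbf x^\top$ and $\mathbf y\mathbf y^\top$ are independent
unbiased estimates of $\Sigma_r$ and $\Sigma'_r$. If we use them in $\hat\Gamma$
and $\hat v$, Chebyshev's inequality shows that $\hat\Gamma^{-1}\hat v$ is
$\sqrt N$-consistent for fixed $d$, even with $m_0=1$. With unknown
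transformations, no fixed $m_0$ suffices.

\begin{theorem}\label{thm:bounded}
Let $d=4$. For every $m_0$ there is $\delta=\delta(m_0)>0$ with the following
property. For every $N$ and every estimator $\hat\Delta$, some non-paranormal
model satisfying \eqref{eq:model} has
\[
\mathbb P\big(\norm{\hat\Delta-\Delta^*}_F\ge\delta\big)\ge1/3.
\]
\end{theorem}
The proof is in Appendix \ref{app:bounded}. Adding independent coordinates
extends the statement to every $d\ge4$. Conversely, Theorem \ref{thm:frob} with
$\eta$ growing slowly gives uniform consistency whenever $m_0\to\infty$. For
fixed $d\ge4$, this condition is therefore necessary and sufficient.

\section{Conclusions}\label{sec:conclusions}
A differential network can be learned from non-paranormal studies that share
neither their transformations nor their baseline networks. We found the minimax
Frobenius rate and, under \eqref{eq:size}, the signal strength needed for sign
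recovery. We also showed that the study size must diverge. The smallest study
size that gives the full rate remains open, as does exact sign recovery outside
\eqref{eq:size}. The constants were not optimized, and the method has not been
tested numerically.

\appendix
\section{Proof of Lemma \ref{lem}}\label{app:lem}
Call a random vector $X$ $\sigma$-sub-Gaussian if
$\E e^{u^\top X}\le e^{\sigma^2\norm u_2^2/2}$ for all $u$. Stacking independent
such vectors preserves $\sigma$. By \cite{hkz}, for every fixed matrix $B$,
\begin{equation}\label{eq:hkz}
\mathbb P\big(\norm{BX}_2>\sigma(\norm B_F+\sqrt{2t}\norm B)\big)\le e^{-t}.
\end{equation}

\paragraph{Sign vectors.}
Following Barber and Kolar \cite{rocket}, write $\xi=\sign(Y+K^{-1/2}G')$, where
$Y=(\Sigma-K^{-1}I)^{1/2}G$ and $G,G'$ are independent standard Gaussian
vectors. The vector $\mu=\E[\xi\mid G]=2\Phi(\sqrt KY)-1$ is centered and
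$K$-Lipschitz in $G$. Given $G$, the coordinates of $\varepsilon=\xi-\mu$ are
independent, centered and bounded. Gaussian concentration and Hoeffding's lemma
show that $\mu$ and $\xi$ are $C$-sub-Gaussian. Conditioning on all factors but
one gives the same for a product $\zeta$ of $j$ sign vectors. In particular,
$\norm{R^{\circ j}}\le C$. Since $|\zeta_a\,u^\top\zeta|=|u^\top\zeta|$, each
column of $\zeta\zeta^\top-R^{\circ j}$ is $C$-sub-Gaussian too.

We also claim that, for every matrix $B$ and $p\ge2$,
\begin{equation}\label{eq:quad}
\norm{\zeta^\top B\zeta-\E\zeta^\top B\zeta}_{L_p}\le Cjp\norm B_F.
\end{equation}
We may take $B$ symmetric with zero diagonal. For $j=1$, expand
$\xi^\top B\xi=\mu^\top B\mu+2\mu^\top B\varepsilon+\varepsilon^\top B\varepsilon$.
By \eqref{eq:hkz}, $\norm{B\mu}_2$ has $L_p$ norm at most $C\sqrt p\norm B_F$.
The first term has gradient of length at most $2K\norm{B\mu}_2$, so it is
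controlled by the Gaussian inequality
$\norm{f-\E f}_{L_p}\le C\sqrt p\,\norm{\,\norm{\nabla f}_2}_{L_p}$
\cite{pisier}. The other two terms are centered given $G$. Their conditional
$L_p$ norms are at most $C\sqrt p\norm{B\mu}_2$ and $Cp\norm B_F$, by the
Hoeffding and Hanson--Wright \cite{rv} inequalities. For general $j$, reveal the
factors one at a time. The $l$th martingale increment is
$\langle B_l,\xi_l\xi_l^\top-R\rangle$, where $B_l$ depends on the earlier
factors and $|B_l|\le|B|$ entrywise. This proves \eqref{eq:quad}.

\paragraph{Part (a).}
For one block, put $\bar\Sigma=\E\hat\Sigma=\sum_{j\le b}c_jR^{\circ j}$.
Factorial decay gives $\sum_{j>b}j|c_j|\le Ce^{-16b}$. Hence
$\norm{\bar\Sigma-\Sigma}\le Ce^{-16b}$, and likewise in the second class. The
first bound follows because $\E\hat\Sigma D\hat\Sigma'=\bar\Sigma D\bar\Sigma'$.

The off-diagonal correlations have magnitude at most $1-1/K$, and $\arcsin$ is
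$C$-Lipschitz on that range. Since $\Sigma'-\Sigma=\Sigma\Delta^*\Sigma'$,
\[
\norm{R^{\circ j}-(R')^{\circ j}}_F\le j\norm{R-R'}_F
\le Cj\norm{\Sigma-\Sigma'}_F\le CjF.
\]
Multiplying by $|c_j|$ and summing over $j>b$ gives the second bound.

\paragraph{Part (b).}
Let $E_i=\hat\Sigma_i-\bar\Sigma_i$, define $E'_i$ similarly, and put
$\nu=\norm D+\norm D_F/\sqrt b$. For fixed matrices $B_i$,
\begin{equation}\label{eq:lin}
\Big\lVert\frac1M\sum_i\langle B_i,E_i\rangle\Big\rVert_{L_t}
\le C\sqrt{t/h}\,\max_i\norm{B_i}_F .
\end{equation}
Indeed, the part of degree $j$ averages at least $h/(2j)$ independent variables
satisfying \eqref{eq:quad}. By Bernstein's inequality and $t\le h$, its $L_t$
norm is at most $Cj^2\sqrt{t/h}\max_i\norm{B_i}_F$, and
$\sum_jj^2|c_j|<\infty$.

Markov's inequality and \eqref{eq:lin} give the bound for $\hat v$. They also
control the last term of
\[
\hat\Sigma_iD\hat\Sigma'_i-\bar\Sigma_iD\bar\Sigma'_i
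=E_iD\hat\Sigma'_i+\bar\Sigma_iDE'_i.
\]
The transposed terms of $\hat\Gamma D$ are handled by replacing $A$ with
$A^\top$. It remains to bound
$\Xi=M^{-1}\sum_i\langle E_i,A\hat\Sigma'_iD\rangle$.

Suppose first that $A=e_ae_{a'}^\top$. By the triangle inequality over $j$, the
columns of $E_i$ and $E'_i$ are $Cb^{-1/2}$-sub-Gaussian. Given the second
class, $\Xi$ is therefore sub-Gaussian with parameter $CV/(M\sqrt b)$, where
$V^2=\sum_i\norm{D\hat\Sigma'_ie_{a'}}_2^2$. Apply \eqref{eq:hkz} to the stacked
vectors $E'_ie_{a'}$. With probability at least $1-e^{-t}$,
\[
V\le C\sqrt M\norm D+Cb^{-1/2}\big(\sqrt M\norm D_F+\sqrt t\norm D\big)
\le C\sqrt M\,\nu,
\]
because $t\le Mb$. Thus $|\Xi|\le C\nu\sqrt{t/h}$ with probability at least
$1-Ce^{-t}$.

Suppose next that $b\ge t+\log M$. In one block, write $\hat R'_j=X^\top X/l$,
where $X$ has $l=\lfloor b/j\rfloor$ independent $C$-sub-Gaussian rows. Apply
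\eqref{eq:hkz} to the stacked rows, and also to $X^\top w$ for $w$ in a
$1/2$-net of the unit sphere of $\R^l$. For every $z>0$, with probability at
least $1-2e^{-z}$,
\[
\norm{XA^\top}_F\le C\sqrt{l+z},\qquad
\norm{XD}\le C\big(\norm D_F+\sqrt{l+z}\,\norm D\big).
\]
So $\norm{A\hat R'_jD}_F\le\norm{XA^\top}_F\norm{XD}/l$ has $L_b$ norm at most
$Cj\nu$. Sum over $j$ with weights $|c_j|$, and use Markov's inequality and a
union bound. This gives $\max_i\norm{A\hat\Sigma'_iD}_F\le C\nu$ outside an
event of probability $Me^{-b}\le e^{-t}$. Applying \eqref{eq:lin} conditionally
on the second class completes the proof. \qed

\section{Proof of Theorem \ref{thm:frob}}\label{app:frob}
If $n<C_0\max(q,N)$, the error equals $F$. The bound then holds because
$F\le K\sqrt s\le C\sqrt s\lambda$ or $F\le CFe^{-2n/N}$. Otherwise, we have
\[
h_u\ge\frac n{16u^2},\qquad k>\frac n{8N},\qquad b_u\ge\frac n{16Nu^2}.
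\]
For large $C_0$, we also have $qu\le h_u$ for all $u\le T$, and every $b_u$
exceeds any prescribed constant.

At step $u$, the current iterate $\Delta$ is independent of the batch and
satisfies $\norm\Delta\le K$. Write
\[
\Delta+\gamma(\hat v-\hat\Gamma\Delta)
=(\Delta^*+\gamma W)+(I-\gamma\Gamma)(\Delta-\Delta^*)+\gamma B,
\]
where $W$ is conditionally centered and $B$ is the conditional bias. Lemma
\ref{lem}(a) gives $\norm B_F\le Ce^{-16b_u}(F+\norm\Delta_F)$. Apply Lemma
\ref{lem}(b) to each entry with $t=qu$. For large $C_1$, we get
$\norm{\gamma W}_\infty\le\tau_u$ at all steps, outside an event of probability
$\sum_uCd^2e^{-qu}\le Cd^{2-\eta}$.

If $|z|\le\tau$, then $|\soft_\tau(x+z)-x|\le\min(|x|,2\tau)$. Both $\soft_\tau$
and $\Pi$ are nonexpansive in Frobenius norm, and $\Pi$ fixes $\Delta^*$. By
\eqref{eq:contract}, the Frobenius errors $a$ and $a^+$ before and after the
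step satisfy
\[
a^+\le(1-2\beta)a+Ce^{-16b_u}(a+F)+\min(F,2\sqrt s\,\tau_u).
\]
Choose $C_0$ so that $Ce^{-16b_u}\le\beta$. Then $a^+\le(1-\beta)a+2F$, so
$a\le2F/\beta$ throughout. This proves the bound $CF$.

It also gives $\norm\Delta_F\le CF$, and hence $\tau_u\le Cu^3\lambda$. Moreover,
$Fe^{-16b_u}\le Fe^{-16k}+F/h_u\le Fe^{-2n/N}+16u^2\lambda$. Iterating the
recursion,
\[
\norm{\bar\Delta-\Delta^*}_F\le(1-\beta)^TF
+C\sum_{u\ge1}(1-\beta)^{u-1}\big(u^3\sqrt s\lambda+Fe^{-2n/N}\big).
\]
The first term is at most $Fq/n\le K\sqrt s\lambda$, and the series converges.
Finally, if $n/N\ge\log N$, then $Fe^{-2n/N}\le F\cdot N^{-1}\cdot(N/n)\le\lambda$.
\qed

\section{Proof of Theorem \ref{thm:sign}}\label{app:sign}
The constant $C_3$ is chosen last, and the constants $C$ below do not depend on
it. Condition on an outcome of Stage 1 for which Theorem \ref{thm:frob} holds.
Then $\norm{\bar\Delta}\le K$, $\norm{\bar\Delta}_F\le CF$ and
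$\norm{\bar\Delta-\Delta^*}_F\le C\sqrt s\lambda$. By \eqref{eq:size},
$|\hat\lambda-\lambda|\le C\lambda\sqrt{sq/n}\le\lambda/2$.

\paragraph{The noise.}
For a matrix $W$, let $LW$ equal $(\Gamma^*_{S,S})^{-1}W_S$ on $S$ and zero
elsewhere. Define
\[
\norm W_\star=\max\{\norm W_\infty,\ \norm{LW}_\infty,\
\norm{W-\Gamma^*LW}_\infty\}.
\]
This is the largest absolute value of $3d^2$ fixed linear forms, each of norm at
most $C$. Put $W_t=g_t-\Gamma^*(\Delta^*-\Delta_t)$. Then
$W_t-W_{t-1}=(\Gamma^*-\hat\Gamma_t)(\Delta_t-\Delta_{t-1})$, and
$\Delta_t-\Delta_{t-1}$ is independent of batch $t$.

By \eqref{eq:size}, all block sizes $b$ in Stage 2 are at least
$q+\log n\ge q+\log T+\log M_0$. Thus Lemma \ref{lem}(b) applies to every linear
form, and the bias factor $e^{-16b}$ is at most $1/(M_0b)$. Use the lemma at
level $q$ for batch $0$ and at level $q+\log T$ for the others. With probability
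at least $1-Cd^{2-\eta}$,
\begin{equation}\label{eq:noise}
\norm{W_0}_\star\le C_*\lambda,\qquad
\norm{W_t-W_{t-1}}_\star\le C\theta\norm{\Delta_t-\Delta_{t-1}}_F
\quad(1\le t\le T),
\end{equation}
where $C_*$ does not depend on $C_2$ and $\theta=\sqrt{T(q+\log n)/n}$. Note that
$\sqrt s\,\theta\le C\alpha/\sqrt{C_3}$. Set $C_2=16C_*$, so that
$2C_*\lambda\le\alpha\tau/4$ and $\tau\le C\lambda/\alpha$.

\paragraph{A fixed point supported on $S$.}
This step uses the primal--dual witness construction of \cite{wain}. Let
$\norm W_\star\le2C_*\lambda$. In case (i), let $O(W)$ minimize
\[
\tfrac12\langle\Delta-\Delta^*,\Gamma^*(\Delta-\Delta^*)\rangle
-\langle W,\Delta\rangle+\tau\norm\Delta_1
\]
over matrices supported on $S$. In case (ii), omit the penalty. In both cases
$O(W)=\Delta^*+L(W-\tau Z)$, where $Z$ is a subgradient on $S$ in case (i) and
$Z=0$ in case (ii). Hence $\norm{O(W)-\Delta^*}_F\le C\sqrt s\lambda/\alpha$.
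Strong convexity gives
\begin{equation}\label{eq:lip}
\norm{O(W)-O(W')}_F\le K^2\sqrt s\,\norm{W-W'}_\star.
\end{equation}
The residual
\[
V(W)=W-\Gamma^*(O(W)-\Delta^*)=(W-\Gamma^*LW)+\tau\Gamma^*LZ
\]
equals $\tau Z$ on $S$. Outside $S$, its entries have magnitude at most
$\alpha\tau/4+(1-\alpha)\tau\le(1-\alpha/2)\tau$. It follows that
\begin{equation}\label{eq:fixed}
\mathcal T\big(O(W)+\gamma V(W)\big)=O(W).
\end{equation}
On $S$, this is the optimality condition in case (i). In case (ii), it holds
because $|O(W)_e|\ge(C_4-2C_*)\lambda\ge(1+1/\beta)\gamma\tau$ for large $C_4$,
and firm thresholding fixes such numbers.

\paragraph{Contraction.}
Write $O_t=O(W_t)$, $V_t=V(W_t)$ and $a_t=\norm{\Delta_t-O_t}_F$. Then
$a_0\le C\sqrt s\lambda/\alpha$. We prove by induction that
\[
\norm{W_t}_\star\le2C_*\lambda,\qquad a_t\le(1-\beta/2)^ta_0.
\]
Suppose this holds up to time $t$. We have
\begin{equation}\label{eq:step}
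\Delta_t+\gamma g_t=O_t+\gamma V_t+(I-\gamma\Gamma^*)(\Delta_t-O_t).
\end{equation}
The map $\mathcal T$ is $(1+\beta)$-Lipschitz. By \eqref{eq:contract} and
\eqref{eq:fixed}, $\norm{\Delta_{t+1}-O_t}_F\le(1-\beta)a_t$, and so
$\norm{\Delta_{t+1}-\Delta_t}_F\le2a_t$. For large $C_3$, \eqref{eq:noise} gives
\[
\norm{W_{t+1}-W_0}_\star\le C\theta\sum_{u\le t}a_u
\le C\lambda/\sqrt{C_3}\le C_*\lambda.
\]
Then \eqref{eq:lip} gives
$a_{t+1}\le(1-\beta+C\sqrt s\theta)a_t\le(1-\beta/2)a_t$, which completes the
induction.

The choice of $T$ now yields
$a_{T-1}\le Cqa_0/n\le C\lambda/C_3\le\gamma\alpha\tau/2$. By \eqref{eq:step} at
time $T-1$, the matrix $\Delta_T$ vanishes outside $S$. It is within $C\lambda$
of $O_{T-1}$ in Frobenius norm, and
$\norm{O_{T-1}-\Delta^*}_\infty\le2C_*\lambda+\tau\norm{LZ}_\infty$.
In case (i), $\norm{LZ}_\infty\le\kappa_\Gamma$ and $\kappa_\Gamma\ge K^{-2}$,
which gives both bounds. In case (ii), $Z=0$, so the entrywise error is at most
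$C\lambda$. The signs are then correct for large $C_4$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We conceal each changed edge behind a random dense direction, drawn afresh in
every study. Mixtures over nuisance directions are used for one-sample lower
bounds in \cite{ren,caiguo}.

\paragraph{Reduction to testing.}
Put $p=\lfloor s/6\rfloor$ and $H=\lfloor d/(2p)\rfloor-2\ge\max(16,d/s)$. Let
$Z^+,Z^-$ be independent centered Gaussian vectors in $\R^{2p}\times\R^{pH}$ with
precision matrices $\Omega_+,\Omega_-$. An observation of the first class is
distributed as $(Z^++Z^-,Z^+-Z^-)/\sqrt2$. In the second class, the second half
is negated. Any remaining coordinates are independent standard normals. Then
\[
\Delta^*=\begin{pmatrix}0&\Omega_+-\Omega_-\\ \Omega_+-\Omega_-&0\end{pmatrix}.
\]
Both classes have unit variances if $(\Omega_+^{-1}+\Omega_-^{-1})/2$ has unit
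diagonal.

Split the last $pH$ coordinates into $p$ groups of $H$, and select an index
$\iota_g$ in each group, independently and uniformly. In both constructions
below, $\Omega_+-\Omega_-$ is diagonal. On these $pH$ coordinates it has
magnitude $t$ at the selected indices and is zero elsewhere. So $\Delta^*$ has at
most $6p\le s$ nonzero entries.

Estimate $\iota_g$ by the largest in magnitude of the $H$ corresponding entries
of $\hat\Delta$. A mistake implies a wrong support and an error of at least $t/2$
in one of these entries. Suppose that, given side information independent of
$\iota_g$, each of the $H$ laws of the data has Kullback--Leibler divergence at
most $\frac14\log H$ from a common law. By Fano's inequality, a mistake then has
probability at least $1/2$. Hence at least $p/4$ mistakes occur with probability
at least $1/3$, and the same is true for some fixed value of the parameters. It
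suffices to meet the divergence condition with $t\ge c\lambda_0$.

\paragraph{The first term.}
Let $Z^\pm$ have independent coordinates, with variance $1\pm t_0$ at the
selected indices and $1$ elsewhere. Then $t=2t_0/(1-t_0^2)$. Given the other
indices, the divergence from the law with no selection in group $g$ is at most
$Cnt_0^2$. All requirements hold with
\begin{equation}\label{eq:t1}
t_0=c\min\{F/\sqrt s,\ \sqrt{\log H/n}\}.
\end{equation}

\paragraph{The second term.}
Let $a=F/(8K\sqrt s)\le1/8$. For small $\rho\ge0$, let $x_\rho>a$ be the unique
solution of
\begin{equation}\label{eq:unit}
\frac12\sum_\pm\Big(\frac1{x\pm a}+\frac\rho{(x\pm a)^2}\Big)=1.
\end{equation}
Then $1\le x_0\le1+a^2$ and $0\le x_\rho-x_0\le C\rho$. Independently in each
study, draw a uniform orthonormal system $u_1,\dots,u_p$ in $\R^{2p}$. Let
$Z^\pm=(U,V)$, where $V\sim\mathcal N(0,I)$ and, given $V$, the vector $U$ is
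Gaussian with
\[
\text{mean }\ \frac{\sqrt\rho}{x_\rho\pm a}\sum_gV_{\iota_g}u_g,\qquad
\text{precision }\ (x_0\pm a)I+(x_\rho-x_0)\sum_gu_gu_g^\top.
\]
By \eqref{eq:unit} at $\rho$ and at $0$, the two covariances of $U$ average to
$I$. So all observed variances equal one.

The $(U,V_{\iota_g})$ part of $\Omega_\pm$ is $-\sqrt\rho\,u_g$ for both signs.
The $(V,V)$ part is diagonal, with entries $1+\rho/(x_\rho\pm a)$ at the selected
indices and $1$ elsewhere. Thus $\Omega_+-\Omega_-$ equals $2aI$ on $U$, and
$t=2a\rho/(x_\rho^2-a^2)$. In particular, $\Delta^*$ is the same in all studies.
For small $\rho$, all eigenvalues lie in $[1/2,2]$, we have $a\rho\le t\le2a$,
and $\norm{\Delta^*}_F\le2a\sqrt s\le F$.

Fix $g$, and reveal $\iota_{g'}$ and $u_{g'}$ for all $g'\ne g$ in all studies.
The informative part of each $Z^\pm$ consists of group $g$ of $V$ and the
projection of $U$ orthogonal to the revealed vectors. That subspace has dimension
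$p+1$, and $u=u_g$ is uniform on its unit sphere. As reference law, take $\rho=0$
on this part.

After whitening by the reference law, the covariance is $I+B_u$. The matrix $B_u$
is supported on the plane spanned by $u$ and the coordinate $\iota_g$, where it
equals
\[
B=\begin{pmatrix}b_1&b_2\\ b_2&0\end{pmatrix},\qquad |b_1|+b_2^2\le C\rho.
\]
Let $\varphi_u$ be the corresponding density and $\varphi$ the standard normal
density. For $\omega=u^\top u'$, Gaussian integration gives
\begin{align*}
\int\frac{\varphi_u\varphi_{u'}}\varphi
&=\det(I-B_uB_{u'})^{-1/2}
=\det\big(I_2-(B\diag(\omega,1))^2\big)^{-1/2}\\
&=\big(1-(b_2^2+b_1)\omega\big)^{-1/2}\big(1-(b_2^2-b_1)\omega\big)^{-1/2}.
\end{align*}
A study contains $2m_0$ copies of each of $Z^+$ and $Z^-$. For one study,
$1+\chi^2$ is therefore the expectation of a product of $8m_0$ such factors, with
$u,u'$ independent. The power series of this product is dominated coefficientwise
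by that of $(1-C\rho\omega)^{-4m_0}$. The law of $\omega$ is symmetric, so its
moments are nonnegative. For $|z|\le1/2$, $y=\operatorname{artanh}z$ and an
integer $l\ge1$,
\[
\tfrac12\big((1-z)^{-l}+(1+z)^{-l}\big)=\cosh^l(y)\cosh(ly)
\le\cosh(2ly)\le\cosh(4lz).
\]
Since $\E e^{w\omega}\le e^{w^2/(2(p+1))}$ for all real $w$, we obtain
$1+\chi^2\le\exp(Cm_0^2\rho^2/p)$. The divergence for all $N$ studies is thus at
most $CNm_0^2\rho^2/p$. The choice $\rho=c\min\{1,\sqrt{pN\log H}/n\}$ is
admissible, and gives
\begin{equation}\label{eq:t2}
t\ge c\min\{F/\sqrt s,\ F\sqrt{N\log H}/n\}.
\end{equation}
The larger of \eqref{eq:t1} and \eqref{eq:t2} is at least $c\lambda_0$. \qed

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}
We construct two distributions of baselines that have different differential
networks but the same law of the ranks. We then show that the observed values are
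of no further help.

\paragraph{Step 1: a family of models.}
Let $Q$ be a $4\times4$ orthogonal matrix with entries $\pm1/2$. Define
\[
\mathcal X=\Big\{x\in(0,\infty)^3:\sum_i1/x_i=3\Big\},\qquad
\Sigma(x)=Q\diag(1/x_1,1/x_2,1/x_3,1)Q^\top.
\]
Each $\Sigma(x)$ is a correlation matrix, and
$\Sigma(x)^{-1}-\Sigma(y)^{-1}=Q\diag(x-y,0)Q^\top$.

The set $\mathcal X$ is a connected analytic surface with normal
$\nu(x)=(x_i^{-2})_i$. Each direction in the open positive octant is the normal
at exactly one point. Hence $(x,y)\mapsto x-y$ is a submersion on $\mathcal X^2$
wherever $x\ne y$. Its level sets there, which we call \emph{fibers}, are smooth
algebraic curves with tangent $(w,w)$, where $w=\nu(x)\times\nu(y)$. The
differential network is constant along a fiber.

\paragraph{Step 2: rank probabilities.}
Fix an ordering of the $m_0$ observations in each of the four coordinates. Its
probability is the orthant probability $P=\mathbb P(Y>0)$ of the vector $Y$ of
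consecutive differences. This vector is centered, Gaussian and nondegenerate,
with covariance rational in $x$. Plackett's identity \cite{plackett} states that
\[
\dd P=\frac1{2\pi}\sum_{a<b}
\mathbb P\big(Y_l>0\text{ for }l\ne a,b\mid Y_a=Y_b=0\big)\,
\dd\arcsin\mathrm{Corr}(Y_a,Y_b).
\]
The coefficients are again orthant probabilities of this kind, in lower
dimension. Iterate the identity, and form all products of one resulting function
of $x$ and one of $y$, including the constant $1$. Order the products by total
dimension, and discard each one that is a linear combination of earlier ones.

This gives linearly independent analytic functions $f_1=1,f_2,\dots,f_J$ on
$\mathcal X^2$. Their span contains the probability of every rank configuration of
a study, and
\begin{equation}\label{eq:tri}
\dd f_i=\sum_{j<i}f_j\,\omega_{ij},\qquad\omega_{ij}\in\Lambda.
\end{equation}
Here $\Lambda$ is a real vector space with a basis
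$\dd\theta_1,\dots,\dd\theta_L$. Each $\theta_l$ equals $\arcsin r_l$, where $r_l$
is an analytic algebraic function of $x$ alone or of $y$ alone, with values in
$(-1,1)$.

\paragraph{Step 3: choice of a fiber.}
We claim that no combination $\sum_lk_l\theta_l$ with nonzero
$(k_l)\in\mathbb Z^L$ has zero derivative along every fiber. Write such a
combination as $a(x)+b(y)$, and suppose that
\[
\big(\nabla a(x)+\nabla b(y)\big)\cdot\big(\nu(x)\times\nu(y)\big)=0
\qquad\text{for all }x,y,
\]
where the gradients are tangential. Taking three values of $y$ with linearly
independent normals shows that $\nabla a(x)\times\nu(x)=B\nu(x)$ for a constant
matrix $B$. Then $\nu^\top B\nu=0$ on the positive octant. So $B$ is
antisymmetric, that is, $B\nu=v\times\nu$ for some $v\in\R^3$.

It follows that $\nabla a-v$ is normal to $\mathcal X$, so $a(x)-v\cdot x$ is
constant. The function $a$ is bounded. Each coordinate of $x$ can tend to
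infinity while the other two stay bounded. Hence $v=0$ and $a$ is constant. The
same holds for $b$, contradicting the independence of the $\dd\theta_l$.

For each nonzero integer vector, the derivative in direction $(w,w)$ is therefore
a nonzero analytic function, and it vanishes only on a null set. Choose a point
$(x^0,y^0)$ with $x^0\ne y^0$ outside these countably many null sets, with all
coordinates in $(1/2,2)$. Let $\mathcal L$ be a short arc of its fiber. No nonzero
integer combination of the $\theta_l$ is constant on $\mathcal L$.

\paragraph{Step 4: the $f_i$ are linearly independent on $\mathcal L$.}
We use the standard argument for independence of iterated integrals
\cite{chen,ddms}. Parametrize $\mathcal L$ by one of its coordinates. Let
$\mathcal K$ be the field of real meromorphic functions on $\mathcal L$ that are
algebraic in this coordinate. It is closed under differentiation. We first show:
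\begin{equation}\label{eq:star}
\text{if }\omega\in\Lambda,\ a\in\mathcal K\text{ and }\omega|_{\mathcal L}=\dd a,
\text{ then $a$ is constant and }\omega=0\text{ on }\mathcal X^2.
\end{equation}

On $\mathcal L$, the functions $a$ and
$e^{\mathrm i\theta_l}=\sqrt{1-r_l^2}+\mathrm ir_l$ are algebraic. They therefore
extend to meromorphic functions on one compact connected Riemann surface. The
logarithmic differentials $\mathrm i\,\dd\theta_l$ have only simple poles, with
integer residues. If $a$ were nonconstant, it would have a pole, and $\dd a$ would
have a multiple pole. So $a$ is constant, and all residues of $\omega$ vanish.

The vanishing of the residues is a homogeneous linear system with integer
coefficients in the coordinates of $\omega$. If $\omega\ne0$, the system has a
nonzero integer solution $(k_l)$. Then $\exp(\mathrm i\sum_lk_l\theta_l)$ has no
zeros or poles, so it is constant. This contradicts Step 3 and proves
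\eqref{eq:star}.

Now suppose that the $f_i$ are dependent over $\mathcal K$ on $\mathcal L$. Take
the first $i$ with $f_i=\sum_{j<i}a_jf_j$ on $\mathcal L$, where
$a_j\in\mathcal K$. Differentiate, and use \eqref{eq:tri} and the independence of
$f_1,\dots,f_{i-1}$ over $\mathcal K$. This gives
\[
\dd a_j=\omega_{ij}-\sum_{j<l<i}a_l\,\omega_{lj}\quad\text{on }\mathcal L,
\qquad j<i.
\]
Apply \eqref{eq:star} for $j=i-1,i-2,\dots,1$ in turn. Each $a_j$ is constant, and
each right-hand side vanishes on all of $\mathcal X^2$. By \eqref{eq:tri},
$f_i-\sum_ja_jf_j$ is then constant on $\mathcal X^2$. This contradicts Step 2.

\paragraph{Step 5: two mixtures with the same rank law.}
By Step 4, there are points $z_1,\dots,z_J\in\mathcal L$ for which the matrix
$(f_i(z_l))$ is invertible. By the submersion property, we can move them
arbitrarily little to points $z'_l$ on a common fiber with a different value of
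$x-y$. The system
\[
\sum_lp_lf_i(z'_l)=\frac1J\sum_lf_i(z_l),\qquad i=1,\dots,J,
\]
then has a solution close to $p_l=1/J$. Its entries are positive, and they sum to
one because $f_1=1$.

Let the studies draw their parameters independently, either uniformly from the
$z_l$ or from the $z'_l$ with probabilities $p_l$. Both mixtures satisfy
\eqref{eq:model}, with differential networks $\Delta^{(0)}\ne\Delta^{(1)}$. For
every $N$, they give the same law to the ranks. Put
$\delta=\norm{\Delta^{(0)}-\Delta^{(1)}}_F/2$.

\paragraph{Step 6: from ranks to arbitrary estimators.}
We use Ramsey's theorem in the manner of \cite{msm}. Let $\psi\in\{0,1\}$ indicate
which of the two matrices is closer to $\hat\Delta$. The data form $D=8N$ columns
of $m_0$ numbers, and each column has its own transformation.

For a large integer $H$, write each latent normal value $z$ as $H\Phi(z)=I+V$,
with $I\in\{0,\dots,H-1\}$ and $V\in[0,1)$. Under either mixture, the array of
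values $\Phi(z)$ has a density, and its averages over grid cells converge to it in
$L^1$. So, up to a total variation error $o(1)$ as $H\to\infty$, the $V$'s are
independent uniform variables, independent of the $I$'s. With probability
$1-o(1)$, the $I$'s within each column are distinct.

For an integer array $j$, put $\bar\psi(j)=\E\psi(j+V)$ with $V$ uniform. A set of
$Dm_0$ integers, cut into $D$ consecutive groups, determines an integer array for
each rank configuration. Color the set by the list of the corresponding values of
$\bar\psi$, rounded to multiples of $1/100$. There are finitely many colors. By
Ramsey's theorem, some set of $DH$ integers has all its subsets of size $Dm_0$ of
the same color.

Cut this set into $D$ consecutive groups $j_a(0)<\dots<j_a(H-1)$, and observe
column $a$ through the strictly increasing map $z\mapsto j_a(I)+V$. A change on a
set of arbitrarily small Gaussian measure makes this map a continuous increasing
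bijection of $\R$. Under both mixtures, $\E\psi$ is now within $1/100+o(1)$ of the
expectation of one fixed function of the ranks. By Step 5, the two error
probabilities of $\psi$ sum to at least $0.9$ for large $H$.

Hence $\psi$ errs with probability at least $1/3$ for some fixed choice of the
study parameters. An error of $\psi$ implies
$\norm{\hat\Delta-\Delta^*}_F\ge\delta$. \qed

\end{document}
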